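# A Short Runtime Analysis of Contiguous Hypermutation in the MOEA/D Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Zhou (2020) analyzed a simple MOEA/D with a known reference point and either of two somatic contiguous hypermutation (CHM) operators. For a constant number $N$ of subproblems, they bounded its expected runtime on five benchmark problems by $O(n^2\log n)$. We give a shorter, self-contained proof of the bound $O(Nn^2\log n)$. One count of improving intervals settles all four bi-objective problems, for every neighborhood size. A parity argument settles the four-objective problem 4LOTZ. There, as in the original proof, we need a subproblem that weights exactly the first and last objectives and receives only its own offspring. If that subproblem also receives offspring from its neighbors, we prove only $O(Nn^3)$.

## Introduction

Artificial immune systems are randomized search heuristics whose mutations typically change many bits at once. CHM operators do so by flipping a contiguous region of the string. Jansen and Zarges (2011) analyzed them on single-objective pseudo-Boolean functions.

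The MOEA/D (Zhang and Li 2007) solves a multi-objective problem through $N$ scalar subproblems. Li et al. (2016) gave its first runtime analysis. Later studies considered crossover (Huang et al. 2019), power-law mutation (Doerr, Krejca, and Weeks 2024) and a faster variant of CHM (Corus, Oliveto, and Yazdani 2025). Doerr et al. (2026) analyzed the exchange of solutions between subproblems on OneMinMax, and noted that earlier analyses proceed as if there were no exchange.

For the two classical CHM operators and $N=O(1)$, Huang and Zhou (2020, Theorems 1–5) obtained the bound $O(n^2\log n)$ on COCZ, LPTNO, Dec-obj-MOP, Plateau-MOP and 4LOTZ. We know of no simpler proof than theirs. It takes the problems one at a time and uses ten lemmas. For three problems it locates the optima of subproblems with general weights. For LPTNO and 4LOTZ it applies a result on Markov chains by Zhou, He, and Nie (2009).

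In this paper, two observations replace most of that work.

1. On all four bi-objective problems, it suffices to follow the subproblem with weight $(0,1)$. This subproblem maximizes a single objective, so there are no weights to balance and no Markov chain to solve.
2. On 4LOTZ, the solutions that the relevant subproblem accepts have the form $1^pw0^q$ with an arbitrary window $w$. To bound the time to an improvement, it suffices to track whether the two end bits of $w$ are equal.

Theorem 1 below contains Theorems 1–4 of Huang and Zhou, for every neighborhood size. Theorem 2 gives their Theorem 5 in the setting of their proof, which considers only the solutions created for the weight $(\frac12,0,0,\frac12)$. We also allow unequal weights. The statement of their Theorem 5 does not mention this restriction. If it is read as allowing unrestricted exchange, that case is covered neither by their argument nor by ours, and we obtain only $O(Nn^3)$.

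Several ingredients are not new. The plan of first reaching a suitable string and then collecting the front from it is due to Huang and Zhou. So are the use of $(0,1)$ on COCZ and Dec-obj-MOP, the choice of $1^{n/2}0^{n/2}$ on 4LOTZ, and the count of intervals that repair one end of the window. Summing waiting times over objective values is the fitness-level method (Wegener 2002), applied to CHM by Jansen and Zarges (2011). We prove everything that we use.

## Preliminaries

### CHM Operators

Let $n\ge2$, and number the bits from $1$ to $n$. An *interval* is a nonempty set $[i..j]=\{i,\dots,j\}$ of positions. We write $|x|$, $\mathrm{LO}(x)$ and $\mathrm{TZ}(x)$ for the numbers of ones, leading ones and trailing zeros of $x$. Put
$$M=n(n+1),\qquad h(k)=\sum_{i=1}^k\frac1i\le1+\ln k .$$

**Definition 1** (CHM1 and CHM2; Jansen and Zarges 2011). CHM1 draws two positions independently and uniformly, and flips the interval between them, ends included. CHM2 draws a position and a length $l\in[0..n]$ independently and uniformly, and flips $l$ cyclically consecutive bits starting at that position.

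As in Huang and Zhou (2020), every bit of the chosen region is flipped.

### Analyzed Algorithm

We maximize $F=(f_1,\dots,f_m)$ on $\{0,1\}^n$. A solution $x$ *weakly dominates* $y$ if $f_i(x)\ge f_i(y)$ for all $i$. The *Pareto front* (PF) is the set of maximal objective vectors in this order.

For an integer $H\ge1$, let $\lambda^1,\dots,\lambda^N$ be all vectors in $\{0,\frac1H,\dots,1\}^m$ whose entries sum to $1$. The subproblem with weight $\lambda$ minimizes
$$g(x\mid\lambda)=\max_i\lambda_i\,(z_i^*-f_i(x)),\qquad z_i^*=\max_y f_i(y).$$
As in Huang and Zhou (2020), the reference point $z^*$ is known. The neighborhood $B_k$ consists of the $T\ge1$ subproblems whose weights are closest to $\lambda^k$. In particular, $k\in B_k$.

**Algorithm 1.** Draw $x_1,\dots,x_N$ independently and uniformly. In each generation, do the following for $k=1,\dots,N$.

1. Create $y$ from $x_k$ by the chosen operator, CHM1 or CHM2.
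2. For each $j\in B_k$ with $g(y\mid\lambda^j)\le g(x_j\mid\lambda^j)$, set $x_j:=y$.
3. Offer $y$ to an archive, which keeps one solution for each non-dominated vector offered so far.

The *runtime* is the number of evaluations until every vector of the PF has been found. Initial solutions count as found; Remark 3 discusses this convention. A generation costs $N$ evaluations, and the value of a subproblem never gets worse. All results below hold for both operators.

## Analysis on Bi-objective Problems

Let $S=\{1^j0^{n-j}: j\in[0..n]\}$. For LPTNO, we write $0$ in place of the usual symbol $-1$.

**Definition 2** (Li et al. 2016). The four bi-objective problems are as follows.

- COCZ: $F(x)=(|x|,\ n-|x|)$.
- LPTNO: $F(x)=(2^{\mathrm{LO}(x)+1}-2,\ 2^{\mathrm{TZ}(x)+1}-2)$.
- Dec-obj-MOP: $F(0^n)=(0,n)$, and $F(x)=(n+1-|x|,\ |x|-1)$ for $x\ne0^n$.
- Plateau-MOP, for $n$ divisible by $4$: $F(1^n)=(n,0)$, $F(1^j0^{n-j})=(\min\{j,3n/4\},\ n-j)$ for $j<n$, and $F(x)=(-|x|,-|x|)$ for $x\notin S$.

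We begin with two lemmas that serve all five problems.

**Lemma 1.** *The probability of flipping exactly a given interval is at least $1/M$ and depends only on its length. Every other nonempty set that can be flipped contains both $1$ and $n$.*

*Proof.* For CHM1, the probability is $1/n^2$ for length one and $2/n^2$ otherwise. For CHM2, it is $n/M$ for length $n$ and $1/M$ otherwise. Any other nonempty set arises from CHM2 wrapping around the end of the string. □

Call $u$ a *hub* if every solution is weakly dominated by $u$ or by a string obtained from $u$ by flipping one interval.

**Lemma 2.** *Suppose that a subproblem holds a hub $u$ that is its unique optimum. Then the PF is covered within $M\,h(n^2)$ further generations in expectation.*

*Proof.* The subproblem keeps $u$ and mutates it in every generation. Each missing vector of the PF is produced by flipping some interval of $u$, and different vectors need different intervals. If $k$ vectors are missing, then $k\le n^2$, and by Lemma 1 a generation finds one of them with probability at least $k/M$. Summing the waiting times $M/k$ proves the claim. □

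**Lemma 3.** *On each of the four problems, $0^n$ is a hub and is the unique optimum of the subproblem with weight $(0,1)$. In expectation, this subproblem spends at most $2M\,h(n)$ generations mutating other strings.*

*Proof.* Every $x$ is weakly dominated by some $1^j0^{n-j}$. Take $j=|x|$ on COCZ and Dec-obj-MOP, and $j=\mathrm{LO}(x)$ on LPTNO and Plateau-MOP. Hence $0^n$ is a hub.

The subproblem maximizes $f_2$, whose unique maximizer is $0^n$. For every $x\ne0^n$, Table 1 lists $c\in[1..n]$ intervals whose flip strictly increases $f_2$. In the last row, the offspring either stays outside $S$ with fewer ones or enters $S$, where $f_2\ge0$.

*Table 1: Improving intervals for $x\neq0^n$.*

| Problem | Case | $f_2(x)$ | Improving intervals |
|---|---|---|---|
| COCZ | $c$ ones | $n-c$ | each single one |
| LPTNO | last one at position $c$ | $2^{n-c+1}-2$ | $[i..c]$ for $1\le i\le c$ |
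| Dec-obj-MOP | $c\ge1$ zeros | $n-c-1$ | each single zero |
| Dec-obj-MOP | $x=1^n$, with $c=1$ | $n-1$ | $[1..n]$ |
| Plateau-MOP | $x=1^c0^{n-c}$ | $n-c$ | $[i..c]$ for $1\le i\le c$ |
| Plateau-MOP | $x\notin S$, with $c$ ones | $-c$ | each single one |

Fix a row and a number $c$. Together they determine the value of $f_2$. A generation with such a parent improves on this value with probability at least $c/M$. Afterwards the value never returns, whatever the neighbors send. So the expected number of such generations is at most $M/c$. Summing over $c$ and over the at most two rows of the problem gives $2M\,h(n)$. □

Adding the bounds of Lemmas 2 and 3 and multiplying by $N$ gives the first theorem.

**Theorem 1.** *For all $H\ge1$ and $T\ge1$, Algorithm 1 with CHM1 or CHM2 covers the PF of each of COCZ, LPTNO, Dec-obj-MOP and Plateau-MOP in expected runtime $O(Nn^2\log n)$. For $N=O(1)$, this is $O(n^2\log n)$.*

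## Analysis on Many-objective Problem

**Definition 3** (4LOTZ; Laumanns, Thiele, and Zitzler 2004). Let $n=2s$, and let $x'$ and $x''$ be the first and second halves of $x$. Then
$$F(x)=\big(\mathrm{LO}(x'),\ \mathrm{TZ}(x'),\ \mathrm{LO}(x''),\ \mathrm{TZ}(x'')\big).$$

If $H\ge2$, there is a weight $(a,0,0,b)$ with $a,b>0$. Its subproblem minimizes
$$g(x)=\max\{a(s-\mathrm{LO}(x')),\ b(s-\mathrm{TZ}(x''))\}$$
and has the unique optimum $u=1^s0^s$.

**Lemma 4.** *On 4LOTZ, $u$ is a hub. If the subproblem with weight $(a,0,0,b)$, where $a,b>0$, receives only its own offspring, then it reaches $u$ within $4M\,h(n)$ generations in expectation.*

*Proof.* Every $x$ is weakly dominated by $1^i0^{s-i}1^j0^{s-j}$, where $i=\mathrm{LO}(x')$ and $j=\mathrm{LO}(x'')$. This string is $u$ or arises from $u$ by flipping $[i+1..s+j]$. So $u$ is a hub.

Let $\gamma>0$ be the current value of $g$. Let $p,q\in[0..s]$ be the least integers with $a(s-p)\le\gamma$ and $b(s-q)\le\gamma$. The strings of value at most $\gamma$ are exactly
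$$1^p\,w\,0^q,\qquad w\in\{0,1\}^d,\quad d=n-p-q\ge1 .$$
Thus a mutation is accepted exactly when it stays inside the *window* $w$. When $\gamma$ decreases, this set of strings shrinks strictly, so $d$ decreases. It therefore suffices to show that $g$ falls below $\gamma$ within $4M/d$ generations in expectation.

If $d=1$, flipping the window gives $u$, which takes at most $M$ generations in expectation. Let $d\ge2$. If $w$ begins with $1$ and ends with $0$, then $\mathrm{LO}(x')\ge\min\{p+1,s\}$ and $\mathrm{TZ}(x'')\ge\min\{q+1,s\}$. Both terms of $g$ are then below $\gamma$.

Call a mutation a *toggle* if it stays inside the window and flips exactly one of its two end bits. By Lemma 1, the toggles are the flips of the $d-1$ nonempty proper prefixes and the $d-1$ nonempty proper suffixes of the window. By the same lemma, a generation is a toggle with probability at least $2(d-1)/M\ge d/M$, and the two ends are equally likely, independently of the past.

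A toggle changes whether the two end bits are equal, and no other accepted mutation does. So every second toggle acts on equal end bits. With probability $1/2$, such a toggle leaves $1$ at the left end and $0$ at the right end. Hence $g$ falls after at most four toggles in expectation, which take at most $4M/d$ generations in expectation. □

Lemmas 2 and 4 give the second theorem.

**Theorem 2.** *Suppose that some subproblem with weight $(a,0,0,b)$, where $a,b>0$, receives only its own offspring. This holds in particular if $H\ge2$ and $T=1$. Then Algorithm 1 with CHM1 or CHM2 covers the PF of 4LOTZ in expected runtime $O(Nn^2\log n)$. For $N=O(1)$, this is $O(n^2\log n)$.*

The following remarks concern the assumptions and are not needed for the two theorems.

**Remark 1** (Exchange of solutions). A neighbor's offspring of equal value can undo a toggle, which is why Lemma 4 excludes such offspring. For $H\ge2$ and arbitrary $T$, one can still improve $g$ by flipping one end bit of the window or the whole window. Each of the at most $n$ window lengths then lasts at most $M$ generations in expectation. With Lemma 2, the expected runtime is $O(Nn^3)$.

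**Remark 2** ($H\ge2$ cannot be dropped). If $H=T=1$, each subproblem of 4LOTZ ignores one half of the string. That half is uniformly distributed in every solution that the subproblem evaluates. Each evaluation therefore finds $u$ with probability at most $2^{-n/2}$. Since $u$ is the only string with the Pareto optimal vector $(s,0,0,s)$, the expected runtime is $\Omega(2^{n/2})$.

**Remark 3** (Initial solutions). One may require the archive itself, which receives only offspring, to cover the PF. Our proofs then miss only the vector of the hub, and only if the subproblem we follow starts at the hub. This has probability $2^{-n}$. In that event, follow the weight $(1,0)$ as well, or $(a,0,b,0)$ on 4LOTZ with $T=1$.

For $(1,0)$, every non-optimal string can be improved by flipping a single bit or, on Plateau-MOP, by a jump from $S$ to $1^n$. For $(a,0,b,0)$, it can be improved by flipping the first zero of each half in turn, where there is one. These subproblems have $O(n)$ values, and each of their optima is one interval flip from the hub. They therefore create the hub within $O(nM^2)$ generations in expectation, which adds $o(1)$ generations to the overall expectation.

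## Conclusions

The CHM bounds of Huang and Zhou (2020) follow from observing a single subproblem whose optimum is one interval flip away from the rest of the Pareto front. On the four bi-objective problems, a count of improving intervals bounds the time to reach that optimum, for every neighborhood size. On 4LOTZ, the parity of two bits does so when the subproblem receives only its own offspring. We leave open whether the $O(n^2\log n)$ bound on 4LOTZ also holds under unrestricted exchange of solutions.

## References

Corus, D.; Oliveto, P. S.; and Yazdani, D. 2025. Fast contiguous somatic hypermutations for single-objective optimisation and multi-objective optimisation via decomposition. *Proceedings of the AAAI Conference on Artificial Intelligence* 39(25):26922–26930.

Doerr, B.; Elmoutassim, M.; Krejca, M. S.; and Mushiata Kibulu, G. 2026. Understanding the co-evolutionary solution exchange of the MOEA/D: Already the smallest communication radius gives the best-possible speed-up. arXiv:2610.35373.

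Doerr, B.; Krejca, M. S.; and Weeks, N. 2024. Proven runtime guarantees for how the MOEA/D computes the Pareto front from the subproblem solutions. In *Parallel Problem Solving from Nature*, PPSN 2024. arXiv:2405.01014.

Huang, Z., and Zhou, Y. 2020. Runtime analysis of somatic contiguous hypermutation operators in MOEA/D framework. *Proceedings of the AAAI Conference on Artificial Intelligence* 34(3). doi:10.1609/aaai.v34i03.5615.

Huang, Z.; Zhou, Y.; Chen, Z.; and He, X. 2019. Running time analysis of MOEA/D with crossover on discrete optimization problem. In *Proceedings of AAAI 2019*, 2296–2303.

Jansen, T., and Zarges, C. 2011. Analyzing different variants of immune inspired somatic contiguous hypermutations. *Theoretical Computer Science* 412(6):517–533.

Laumanns, M.; Thiele, L.; and Zitzler, E. 2004. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation* 8(2):170–182.

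Li, Y.-L.; Zhou, Y.-R.; Zhan, Z.-H.; and Zhang, J. 2016. A primary theoretical study on decomposition-based multiobjective evolutionary algorithms. *IEEE Transactions on Evolutionary Computation* 20(4):563–576.

Wegener, I. 2002. Methods for the analysis of evolutionary algorithms on pseudo-Boolean functions. In *Evolutionary Optimization*, 349–369. Kluwer.

Zhang, Q., and Li, H. 2007. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. *IEEE Transactions on Evolutionary Computation* 11(6):712–731.

Zhou, Y.; He, J.; and Nie, Q. 2009. A comparative runtime analysis of heuristic algorithms for satisfiability problems. *Artificial Intelligence* 173(2):240–257.
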